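\documentclass{article}
\usepackage{fullpage,algorithm,amsmath,amssymb,amsthm,enumitem,hyperref}
\usepackage[T1]{fontenc}
\newcommand{\mc}{\mathcal}
\newcommand{\R}{\mathbf R}
\newcommand{\E}{\mathbf E}
\newcommand{\He}{\mathrm{He}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{Noise-robust clustering at logarithmic separation\\ for every Poincar\'e distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study clustering when most of the data is noise. Each of $N$ observed points in $\R^d$ is a latent point plus an independent draw from a distribution $\mc P$, which the algorithm can sample. Some latent points form clusters of radius $r$ and weight at least $\alpha$. The others are placed arbitrarily and may outnumber the clusters by a polynomial factor. Suppose that $\mc P$ satisfies a Poincar\'e inequality with constant $\sigma^2$. We give a polynomial-time algorithm whose output list locates every cluster to within $O(r+\sigma\log(d/\alpha))$. If no part of the noise resembles a cluster, the algorithm also finds the number of clusters and recovers them exactly at separation $O(r+\sigma\log N)$. The term $\sigma\log N$ is optimal for this class. For uniformly sampled unit balls the separation is $O(\log N/\sqrt d)$.

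Light tails cannot replace the Poincar\'e inequality. We exhibit a rotation-invariant sub-Gaussian $\mc P$ for which every polynomial statistical query algorithm makes a polynomially large error. A key tool for the algorithm holds for every $\mc P$: one measurement of an unknown point can simulate two independent, noisier measurements of it, with exponentially small bias on product tests.
\end{abstract}

\section{Introduction}
A dataset often consists of a few cohesive groups and a large background that belongs to none of them. A noise-robust algorithm should return the groups and discard the background. Kushagra, Yu and Ben-David \cite{KYB} approach this goal by regularising $k$-means, so that a point farther than $\sqrt\lambda$ from every center is sent to a garbage cluster. They analyse a semidefinite relaxation in the stochastic ball model, where each cluster is sampled from a translate of one distribution $\mc P$ on the unit ball. Their guarantee needs disjoint balls, and the number of noisy points can only be of the order of the smallest cluster.

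Both restrictions are far from the statistical limits. A uniform unit ball in $\R^d$ has width about $1/\sqrt d$ in each direction. Two such clusters can therefore be told apart at separation $\tilde O(1/\sqrt d)$, and with unlimited time they can be located even inside a much larger background \cite{DKS18}. The obstacle is computational. At this scale a point's distance to a center is dominated by its random part, and the garbage rule no longer works. If the background is fully adversarial, there is evidence that no efficient substitute exists \cite{DKS18}.

In this paper, the background is arbitrary, but it is measured in the same way as the clusters. That is, \emph{every} point is a latent position plus an independent draw from $\mc P$. We ask for which $\mc P$ noise-robust clustering is tractable at logarithmic separation.

Our main result is that a Poincar\'e inequality suffices. We need no formula for $\mc P$, no symmetry and no condition on its characteristic function. We first construct an efficient substitute for the garbage rule (Thm.~\ref{thm:gate}). It keeps the points whose latent positions are near a given center, and it almost empties all distant halfspaces at once. From it we obtain a short list that approximates every cluster center, with no assumption on the latent noise (Thm.~\ref{thm:list}). When the noise is structureless, we obtain exact recovery (Thm.~\ref{thm:main}).

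We also prove a hardness result (Thm.~\ref{thm:hard}). Let $\mc P$ be a spherical Gaussian whose variance is drawn from a suitable known distribution on $[1,2]$. This $\mc P$ has Gaussian tails in every direction, yet the problem is hard for statistical query algorithms. Thus the complexity of noise-robust clustering is not determined by the tails of the clusters. It already differs between two rotation-invariant stochastic ball models.

\subsection{Related Work}
Clustering with a garbage cluster was studied in \cite{BH,KYB}. The exact recovery guarantees for convex relaxations in \cite{ABC,KYB,LLLSW} concern disjoint balls. The noise in \cite{KYB} is restricted in size and position but need not be perturbed, so neither noise model contains the other.

With adversarial noise, a cluster of weight $\alpha$ and standard deviation $\sigma$ can be list-decoded to error $\tilde O(\sigma/\sqrt\alpha)$ \cite{CSV}. For Gaussian \cite{DKS18} and Poincar\'e \cite{KS} clusters, error $\sigma\alpha^{-\epsilon}$ is attainable in polynomial time for each fixed $\epsilon>0$. These methods take quasi-polynomial time to reach polylogarithmic error. To our knowledge, they were also the best available guarantees in our model for general Poincar\'e distributions.

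Without noise, Liu and Li \cite{LL} cluster $k$ translates of a Poincar\'e distribution in polynomial time at separation $\sigma\log^{1+c}k$, under mild additional assumptions. For finite Gaussian mixtures, see also \cite{DK,TH}. We borrow from \cite{LL} the idea of compressing a moment tensor one factor at a time, and Lemma~\ref{lem:deconv} is a variant of their adjusted polynomials. Their compression uses the fact that the latent moment matrices have rank at most $k$. An arbitrary background destroys this property.

When there is one cluster holding most of the data, our model is called mean-shift contamination. Diakonikolas, Iakovidis, Kane and Pittas \cite{DIKP} solve the Gaussian case efficiently. We use their idea of reweighting the latent distribution until its second moment has trace about the square root of the dimension. Their reweighting relies on an exact Gaussian identity. For other distributions, \cite{DIKL} studies the sample complexity, and \cite{KKLZ} gives algorithms when the characteristic function decays slowly.

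We replace Gaussian identities by Lemma~\ref{lem:split}. It combines extrapolation in the amount of added noise, as in SIMEX \cite{CS}, with the symmetry of the Hoeffding decomposition of a function of a sum \cite{ES,DKSh}. Our lower bound uses the hidden-direction method of \cite{DKS17}, with an average over the direction in the spirit of \cite{DKRS}.

\section{Preliminaries and definitions}
We write $|\cdot|$ for the Euclidean norm of a vector or tensor. Constants are absolute unless stated otherwise. Running time counts real arithmetic operations and draws from $\mc P$ or from a Gaussian, and we treat eigendecompositions as exact.

\begin{definition}[$\sigma$-Poincar\'e]
A distribution $\mc P$ on $\R^d$ is $\sigma$-Poincar\'e, for $\sigma>0$, if it has mean zero and $\mathrm{Var}_{\mc P}f\le\sigma^2\E_{\mc P}|\nabla f|^2$ for every locally Lipschitz $f$.
\end{definition}

The uniform distribution on the unit ball has $\sigma=O(1/\sqrt d)$ \cite{Bob}. Every centered log-concave distribution with covariance at most $I$ has $\sigma=O(\sqrt{\log 2d})$ \cite{Kla}. Our algorithms are given $\sigma$ and can sample $\mc P$.

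\subsection{The noise model}
There are fixed latent points $z_1,\dots,z_N$. The input is $\mc X=(x_1,\dots,x_N)$, where $x_j=z_j+\xi_j$ and the $\xi_j\sim\mc P$ are independent. The indices are partitioned into clusters $B_1,\dots,B_k$ and noise $\mc N$. Each $B_i$ has at least $\alpha N$ elements, and its latent points lie within distance $r$ of a center $\mu_i$. Distinct centers are at distance at least $\delta$. The stochastic ball model is the case $r=0$, $\mc N=\emptyset$.

Our subroutines work with i.i.d.\ samples from $\nu*\mc P$, where $\nu$ is an arbitrary distribution of latent points. We will apply them with $\nu$ uniform on $z_1,\dots,z_N$.

\subsection{Robustness measure}
As in \cite{KYB}, the goal is a partition $C_1,\dots,C_k,C_{k+1}$ with $B_i\subseteq C_i$ for $i\le k$. Its restriction to the clustered points is then exactly right, which is $0$-robustness in the sense of \cite{BH}. We also want the garbage cluster $C_{k+1}$ to absorb enough noise that each $C_i$ looks like a cluster.

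\begin{definition}[Concentrated and structureless sets]
A set $S\subseteq[N]$ is $(\rho,\eta)$-concentrated if there is a point $c$ such that, for every unit vector $v$,
\[
|\{j\in S:\ip{z_j-c}{v}>\rho\}|\le\eta N .
\]
The noise is $(\rho,\eta)$-structureless if it has no $(\rho,\eta)$-concentrated subset of size at least $\alpha N/4$.
\end{definition}

Some assumption of this kind is needed to identify the clusters, since otherwise the noise could contain one more. It holds trivially if $|\mc N|<\alpha N/4$. It holds for a spread-out background, as soon as all slabs of width $2\rho$ in some one direction contain fewer than $(\alpha/4-2\eta)N$ noisy points. It also holds for a long tail of small clusters, for instance fewer than $\alpha/(8\eta)$ latent locations, more than $2\rho$ apart, with at most $\alpha N/8$ points each.

\section{Hardness for sub-Gaussian clusters}
A statistical query (SQ) algorithm accesses a distribution by asking for the means of functions $f:\R^d\to[-1,1]$. Each answer may be wrong by a given tolerance. Let $n=\lceil\log^2d\rceil$, and let $\mc P^*$ be the law of
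\[
\sqrt U\,g,\qquad g\sim N(0,I_d),\qquad U=1+\mathrm{Bin}(n,1/2)/n ,
\]
with $U$ and $g$ independent. This distribution is rotation-invariant and sub-Gaussian with variance proxy $2$. Hence an inefficient algorithm can list-decode an atom of weight $\alpha$ to error $O(\sqrt{\log(1/\alpha)})$ \cite[Thm.~1.5]{DKS18}.

\begin{theorem}\label{thm:hard}
Fix an integer $p\ge4$ and let $d$ be sufficiently large. Consider an SQ algorithm that makes at most $d^{p/10}$ queries of tolerance $d^{-p/10}$ to $\nu*\mc P^*$ and outputs at most $d^p$ points. There are a distribution $\nu$ with an atom $\mu$ of weight $1/d$, and valid answers to the queries, such that with probability at least $1/2$ every output point is farther than $\frac12d^{1/(2p)}$ from $\mu$.
\end{theorem}

\begin{proof}[Proof sketch]
We give the noise points several small latent variances. The data reveals at most the sum of $U$ and the latent variance. Since the law of $U$ is smooth, it is almost a signed combination of its own shifts. The noise can therefore cancel the first $p$ moments of the cluster at every value of that sum. The full proof is in \S\ref{a:hard}.
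\end{proof}

Dividing by $2\sqrt d$ and conditioning on the unit ball changes only $e^{-\Omega(d)}$ of the mass of $\mc P^*$. So the same obstruction occurs in a stochastic ball model.

\section{The noise-robust algorithm}
\subsection{The garbage test}
We would like to keep $x=z+\xi$ exactly when $|z-c|\le R$. This cannot be read off from $|x-c|$ when $R$ is a logarithmic multiple of $\sigma$. The following weaker rule is enough for clustering.

\begin{theorem}\label{thm:gate}
There are constants $a,C_0\ge2$ with the following property. Let $\mc P$ be $\sigma$-Poincar\'e and let $\nu$ be arbitrary. Let $t\ge\max(1,\log d)$ be an integer, $h\ge1$, $c\in\R^d$ and $R\ge C_0h\sigma t$. From $e^{O(t)}$ samples of $\nu*\mc P$, Alg.~\ref{alg:gate} builds a randomised test $G:\R^d\to\{0,1\}$. Building and evaluating it take time $he^{O(t)}$.
\begin{enumerate}[label=(\alph*),nosep]
\item For every $z$ with $|z-c|\le R$, we have $\Pr[G(z+\xi)=0]\le e^{-ht}$.
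\item With probability at least $1-e^{-t}$ over the construction, the following holds for all unit vectors $v$. For a fresh $x=z+\xi$ with $z\sim\nu$,
\[
\Pr\big[G(x)=1\text{ and }\max\{\ip{z-c}{v},\ip{x-c}{v}\}>aR\big]\le e^{-t}.
\]
\end{enumerate}
\end{theorem}

We call $G$ a test for $(c,R)$, and take $h=1$ unless stated otherwise. The algorithm maintains a projection of $z^{\otimes j}$ onto $M=e^{O(t)}$ dimensions. At each level it rejects the points whose features are too large. The surviving second moment has trace much smaller than $M$, so the features can be compressed again with little loss.

The difficulty is that rejection depends on $\xi$, so the surviving points no longer have errors distributed as $\mc P$. With two independent measurements of $z$, we could test on one and estimate on the other. Lemma~\ref{lem:split} supplies their effect from a single measurement.

\begin{algorithm}[t]
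\caption{Garbage test (the parameters $M,\ell$ are set in \S\ref{a:gate})}\label{alg:gate}
\textbf{Input:} $c,R,t,h$ and samples of $\nu*\mc P$. \quad\textbf{Output:} a test $G$.

Rescale so that $c=0$ and $R=1$. Put $\Phi_0=1$. For $j=1,\dots,t$:
\begin{enumerate}[nosep]
\item Define $Y_j(u_1,\dots,u_j)=\Phi_{j-1}(u_1,\dots,u_{j-1})\otimes u_j$.
\item Let $\varphi_j$ be the test of Lemma~\ref{lem:test} for $F_j=\ip{Y_j(u_1,\dots,u_j)}{Y_j(u_{t+1},\dots,u_{t+j})}$.
\item Use Lemmas~\ref{lem:split} and \ref{lem:deconv} to estimate the second moment of $Y_j(z,\dots,z)$, weighted by the probability of passing $\varphi_j$.
\item Let the rows of $U_j$ be the top $M$ eigenvectors of the estimate (all of them if there are fewer). Put $\Phi_j=U_jY_j$.
\end{enumerate}
The test $G$ adds $\ell-1$ draws from $\mc P$ to its input and accepts if every $\varphi_j$ accepts.
\end{algorithm}

\subsection{Robustness guarantees}
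Our first guarantee makes no assumption on the noise.

\begin{theorem}\label{thm:list}
Let $\mc P$ be $\sigma$-Poincar\'e, let $\nu$ be arbitrary, and let $r\ge0$ and $0<\eta\le\alpha\le1/2$ be given. Using $(d/\eta)^{O(1)}$ time and samples of $\nu*\mc P$, one can output a list of $O(\alpha^{-1}\log(d/\eta))$ points such that the following holds with probability at least $1-\eta/10$. Every $\mu$ with $\nu\{z:|z-\mu|\le r\}\ge\alpha$ is within distance $O(r+\sigma\log(d/\eta))$ of the list.
\end{theorem}

If the noise is structureless, the garbage test also tells us which points of the list are real.

\begin{theorem}\label{thm:main}
There is a constant $C$ with the following property. Let $\mc P$ be $\sigma$-Poincar\'e and let $0<\eta\le\alpha\le1/2$. Suppose that
\begin{itemize}[nosep]
\item $N\ge(d/\eta)^C$,
\item $\delta\ge C(r+\sigma\log N)$, and
\item the noise is $\big(C(r+\sigma\log(d/\eta)),\eta\big)$-structureless.
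\end{itemize}
Given $\mc X,r,\alpha,\eta$, but not $k$, an algorithm running in time $N^{O(1)}$ outputs a partition. With probability at least $1-\eta$, it has the form $C_1,\dots,C_k,C_{k+1}$, where $B_i\subseteq C_i$ and $C_i$ is $\big(C(r+\sigma\log N),\eta\big)$-concentrated for every $i\le k$.
\end{theorem}

In particular, the number of clusters and the ratio of noise to cluster size can both be as large as $N^{\Omega(1)}$.

The term $\sigma\log N$ is necessary, even with two known centers and no noise. Let $\mc P$ have independent coordinates of density $e^{-|y|}/2$, so that $\sigma=2$. Choose each latent point independently and uniformly from $\pm\frac\delta2e_1$. The Bayes error of each label is $e^{-\delta/2}/2$. Hence the partition is recovered with probability at most $2(1-e^{-\delta/2}/2)^N$, which tends to zero when $\delta\le\log N$.

\section{Conclusion}
A background that is measured like the clusters does not prevent efficient clustering at logarithmic separation, provided that the measurement error satisfies a Poincar\'e inequality. Sub-Gaussian tails alone do not give this conclusion for SQ algorithms. The exponents of our polynomials are very large, and we make no claim of practicality. For distributions that also have Gaussian tails, such as the uniform ball, our separation is a factor $\sqrt{\log N}$ above the statistical limit.

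\appendix
\section{Proofs of theorems and lemmas}
\subsection{Hardness: proof of Thm.~\ref{thm:hard}}\label{a:hard}
Put $\alpha=1/d$, $\theta=d^{1/(2p)}$ and $w=\lceil\log d/\sqrt{\log\log d}\rceil$. Let $\He_i$ be the monic Hermite polynomials.

\subsubsection*{The instance}
Let $v$ be a unit vector. A point $z\sim\nu_v$ has type $l=0$ with probability $\alpha$, and then $z=\theta v$. It has each type $l\in[w]$ with probability $(1-\alpha)/w$, and then $z=\sqrt{l/n}\,(Z_lv+g')$. Here $g'$ is a standard Gaussian on $v^\perp$, and $Z_l$ is an independent real variable with
\begin{equation}\label{eq:match}
\frac{1-\alpha}{w}\Big(\frac ln\Big)^{i/2}\E\,\He_i(Z_l)=\alpha(-1)^l\binom wl\theta^i\qquad(1\le i\le p).
\end{equation}
The prescribed Hermite moments have size at most $2w\alpha2^w(\theta\sqrt n)^p=d^{-1/2+o(1)}$. To realise them, give $Z_l$ density $1+q\mathbf 1_{[-1,1]}$ relative to $N(0,1)$, where $q$ is a polynomial of degree at most $p$. The Gaussian-weighted Gram matrix of $\He_0,\dots,\He_p$ on $[-1,1]$ is invertible and depends only on $p$. So there is a $q$ that gives total mass one and satisfies \eqref{eq:match}, and $|q|\le1$ on $[-1,1]$ for large $d$.

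Condition on $l$ and on the variable $U$ in $\xi\sim\mc P^*$, and put $u=U+l/n\ge1$. Then $(z+\xi)/\sqrt u$ is standard Gaussian on $v^\perp$ and has an independent coordinate $y$ along $v$. By the generating function of the Hermite polynomials, $b_i:=\E\,\He_i(y)/\sqrt{i!}$ equals
\[
\frac{\theta^i}{u^{i/2}\sqrt{i!}}\quad\text{if }l=0,\qquad\qquad
\frac{(l/n)^{i/2}\,\E\,\He_i(Z_l)}{u^{i/2}\sqrt{i!}}\quad\text{if }l\ge1.
\]
For $l\ge1$ we have $\sum_ib_i^2\le2$, because the relative density of $Z_l$ is at most $2$.

Fix a query $f$. Let $f_{u,i}$ be the normalised Hermite coefficient tensors of $f(\sqrt u\,\cdot)$, so that $\sum_i|f_{u,i}|^2\le1$. By Parseval's identity,
\begin{equation}\label{eq:herm}
\E[f(z+\xi)\mid l,U]=\sum_{i\ge0}b_i\ip{f_{u,i}}{v^{\otimes i}}.
\end{equation}
Let $f_0$ be the average of the term $i=0$ over $(l,U)$. It does not depend on $v$.

\subsubsection*{Low degrees}
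Let $1\le i\le p$. Group the pairs $(l,U)$ by the value of $u$. By \eqref{eq:match} and $\alpha\theta^i\le1$, the average of the $i$th term of \eqref{eq:herm} has absolute value at most
\[
\sum_u\Big|\sum_{l=0}^w(-1)^l\binom wl\Pr[U=u-l/n]\Big|.
\]
This is the sum of the absolute coefficients of the polynomial $2^{-n}(1-Y)^w(1+Y)^n$. It equals $2^w\E|\E[\chi\mid S]|$, where $S$ is the sum of $n+w$ fair bits and $\chi=\pm1$ is the parity of the first $w$. By symmetry, $\E[\chi\mid S]$ is the average of $\binom{n+w}w$ orthonormal parities. The displayed sum is therefore at most
\[
2^w\binom{n+w}{w}^{-1/2}\le(4w/n)^{w/2}=d^{-\omega(1)}.
\]

\subsubsection*{High degrees}
Let $v$ be uniform on the sphere. For a tensor $T$ of order $i$,
\[
\E\ip{T}{v^{\otimes i}}^2\le|T|^2\,|\E v^{\otimes2i}|=|T|^2\gamma_i^2,\qquad
\gamma_i:=(\E v_1^{2i})^{1/4}\le(i/d)^{i/4}.
\]
The numbers $\gamma_i$ decrease. For $l\ge1$, Cauchy--Schwarz thus bounds the $L^2(v)$ norm of the terms $i>p$ in \eqref{eq:herm} by $\sqrt2\gamma_p$. For $l=0$ we use $i!\ge i^{i/2}$. Including the weight $\alpha$, those terms contribute at most $\alpha\sum_{i>p}(\theta d^{-1/4})^i\le d^{-p/4}$.

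\subsubsection*{Putting it all together}
Every query satisfies $\E_v|\E_{\nu_v*\mc P^*}f-f_0|=O_p(d^{-p/4})$. Run the algorithm with the answers $f_0$. Its queries and its output are then independent of $v$. By Markov's inequality and a union bound, all the answers are valid for $\nu_v*\mc P^*$ except with probability $O_p(d^{-p/20})$. A fixed point is within $\theta/2$ of $\theta v$ with probability $e^{-\Omega(d)}$. So the algorithm fails with probability $1-o(1)$ for random $v$, and hence for some fixed $v$.\qed

\subsection{Two measurements from one}
Fix an integer $L\ge1$ and put $\ell=2L$. Throughout, $\zeta=\xi_1+\dots+\xi_\ell$ is a sum of independent draws from $\mc P$. For a possibly randomised function $\varphi$, write $\bar\varphi(z)=\E\varphi(z+\zeta)$. Different calls to randomised functions use independent randomness.

\begin{lemma}\label{lem:split}
Let $\mc P$ be any distribution and let $\varphi,\psi$ take values in $[-1,1]$. Given $x=z+\xi_1$, draw $\xi_2,\dots,\xi_\ell,\xi_2',\dots,\xi'_\ell$ from $\mc P$ and put
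\[
\Gamma=\varphi\Big(x+\sum_{i=2}^\ell\xi_i\Big)\sum_{j=1}^L(-1)^{j-1}\binom Lj\,
\psi\Big(x+\sum_{i=2}^j\xi_i+\sum_{i=j+1}^\ell\xi_i'\Big).
\]
Then $|\Gamma|\le2^L$, and $|\E\Gamma-\bar\varphi(z)\bar\psi(z)|\le2^{-L}$ for every $z$.
\end{lemma}

\begin{proof}
The first bound is clear. For the second, we may replace $\varphi$ and $\psi$ by their means over their internal randomness. Let $\sum_{S\subseteq[\ell]}\varphi_S$ and $\sum_{S\subseteq[\ell]}\psi_S$ be the orthogonal Hoeffding decompositions of $\varphi(z+\zeta)$ and $\psi(z+\zeta)$ as functions of $\xi_1,\dots,\xi_\ell$. By symmetry, $c_i=\E\varphi_S\psi_S$ depends only on $i=|S|$. By Cauchy--Schwarz, $\binom\ell i|c_i|\le1$.

In the $j$th term of $\Gamma$, the two arguments share exactly $\xi_1,\dots,\xi_j$. So the product $\varphi\psi$ in that term has mean $e_j=\sum_i\binom jic_i$. Also $e_0:=c_0=\bar\varphi(z)\bar\psi(z)$. Binomial inversion gives
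\[
e_0-\E\Gamma=\sum_{j=0}^L(-1)^j\binom Lje_j=(-1)^Lc_L,
\]
and $|c_L|\le\binom{2L}L^{-1}\le2^{-L}$.
\end{proof}

By Hoeffding's inequality, the average of $\Gamma$ over $2^{5L+1}$ samples of $\nu*\mc P$ is within $2^{1-L}$ of $\E_\nu[\bar\varphi\bar\psi]$, except with probability $2\exp(-2^L)$.

\subsection{Estimating and testing multi-affine functions}
In this subsection $\mc P$ is $\sigma$-Poincar\'e, and we assume
\begin{equation}\label{eq:standing}
m:=2t\le\ell,\qquad h\ge1,\qquad h\sigma\ell\le1/8.
\end{equation}
Let $\mc A$ be the space of real functions $F(u_1,\dots,u_m)$ that are affine in each $u_j\in\R^d$. Put $\|F\|^2=\E F(g)^2$, where $g=(g_1,\dots,g_m)$ is standard Gaussian. Let $T_yF=F(u_1+y,\dots,u_m+y)$, and let $\partial_i$ be the derivative of $T_y$ in $y_i$ at $y=0$. We need two facts:
\begin{equation}\label{eq:facts}
\sum_{i=1}^d\|\partial_iF\|^2\le m^2\|F\|^2,\qquad\qquad \E|F(g)|\ge3^{-m/2}\|F\|.
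\end{equation}
For the first, affinity in $u_j$ gives $\E|\nabla_{u_j}F(g)|^2\le\|F\|^2$, and we apply the triangle inequality over $j$. It follows that $y\mapsto\log\|T_yF\|$ is $m$-Lipschitz when $F\ne0$.

For the second, let $V_j=\E[F(g)^2\mid g_1,\dots,g_j]$. Given $g_1,\dots,g_{j-1}$, this is the squared norm of a possibly non-centered Gaussian vector. So the conditional mean of $V_j^2$ is at most $3V_{j-1}^2$. Hence $\E F(g)^4\le3^m\|F\|^4$, and H\"older's inequality finishes the proof.

\begin{lemma}\label{lem:deconv}
Draw $\xi_1',\dots,\xi_m'$ from $\mc P$, independently of $\zeta$, and define the random operator
\[
\Lambda=\sum_{S\subseteq[m]}b_{|S|}\prod_{i\in S}(I-T_{\xi'_i}),\qquad b_j=\binom{\ell+j-1}{j}\Big/\binom mj .
\]
For every $F\in\mc A$, we have $\E\,\Lambda T_\zeta F=F$ and $\E\|\Lambda T_\zeta F\|^2\le e^{4t}\|F\|^2$.
\end{lemma}

\begin{proof}
All operators below are polynomials in the commuting operators $\partial_i$. A product of $m+1$ such polynomials without constant terms is zero. In particular $\bar T=\E T_\xi$ is invertible. The operator $W_y=\bar T^{-1}T_y-I$ has no constant term, and $\E W_\xi=0$.

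Let $\lambda$ be the supremum of $\E\|\bar T^{-1}T_\xi F\|^2$ over $\|F\|=1$. It is finite, since $\mc A$ has finite dimension and $\mc P$ has all moments. Applying the Poincar\'e inequality to each coordinate gives
\[
\E\|W_\xi F\|^2\le\sigma^2\sum_i\E\|\bar T^{-1}T_\xi\partial_iF\|^2\le\lambda m^2\sigma^2\|F\|^2 .
\]
Thus $\lambda\le1+\lambda m^2\sigma^2$, so $\lambda\le2$. With $b=2m\sigma\le1/4$, we get
\begin{equation}\label{eq:W}
\E\|W_\xi F\|^2\le b^2\|F\|^2.
\end{equation}

Next, let $J(y_1,\dots,y_m)=\sum_Sb_{|S|}\prod_{i\in S}(1-y_i)$. Then $J(y,\dots,y)$ is the Taylor polynomial of degree $m$ of $y^{-\ell}$ at $y=1$. Consider the polynomial
\[
(1+s)^\ell J\big((1+s)(1+w_1),\dots,(1+s)(1+w_m)\big)-J(1+w_1,\dots,1+w_m).
\]
It is symmetric and multi-affine in the $w_i$. So it equals $\sum_jp_j(s)e_j(w_1,\dots,w_m)$, where $e_j$ is the $j$th elementary symmetric polynomial. When all $w_i$ equal $w$, both of its terms agree with $(1+w)^{-\ell}$ through total degree $m$ in $(s,w)$. Hence $s^{m+1-j}$ divides $p_j$, and every monomial of the polynomial has degree at least $m+1$.

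The polynomial therefore vanishes when we substitute $s=\bar T-I$ and $w_i=W_{\xi'_i}$. Since $T_\zeta=\bar T^\ell\prod_{i\le\ell}(I+W_{\xi_i})$, this gives
\[
\Lambda T_\zeta=\prod_{i=1}^\ell(I+W_{\xi_i})\sum_{S\subseteq[m]}(-1)^{|S|}b_{|S|}\prod_{i\in S}W_{\xi_i'} .
\]
The operators $W$ on the right are independent and centered, so the mean is $I$. Applying \eqref{eq:W} one factor at a time,
\[
\big(\E\|\Lambda T_\zeta F\|^2\big)^{1/2}\le(1+b)^\ell\sum_{j\ge0}\binom{\ell+j-1}jb^j\,\|F\|
=\Big(\frac{1+b}{1-b}\Big)^\ell\|F\|\le e^{6m\sigma\ell}\|F\|\le e^{2t}\|F\|.\qedhere
\]
\end{proof}

A value of $\Lambda T_xF$ can be computed from at most $3^m$ values of $F$. We now use such values to decide whether $F$ is large near the latent point.

\begin{lemma}\label{lem:test}
Let $0\ne F\in\mc A$, $\tau>0$ and $0<\beta<1$, and put $s(z)=\|T_zF\|$. There is a randomised test $\varphi:\R^d\to\{0,1\}$, using $he^{O(t)}\beta^{-O(1)}$ values of $F$, such that for every $z$:
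\begin{enumerate}[label=(\roman*),nosep]
\item if $s(z)\le e^{-7t}\tau$, then $\bar\varphi(z)\ge1-e^{-2ht}$;
\item $\bar\varphi(z)\le(e^{3t}\tau/s(z))^2+\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $n_1=\lceil1024e^{8t}\beta^{-3}\rceil$. With independent copies $\Lambda_j$ of $\Lambda$ and $g^i$ of $g$, put
\[
\hat Q(x)=\frac1{n_1}\sum_{i=1}^{n_1}\Big|\frac1{n_1}\sum_{j=1}^{n_1}(\Lambda_jT_xF)(g^i)\Big| .
\]
The test computes $\lceil24ht\rceil$ independent copies of $\hat Q(x)$ and accepts if at least half of them are at most $\tau$. Below, $x=z+\zeta$ and $s=s(z)$. By Lemma~\ref{lem:conc} and \eqref{eq:standing}, every $m$-Lipschitz function $f$ satisfies
\begin{equation}\label{eq:mgf}
\E e^{p(f(x)-\E f(x))}\le e^{t/8}\qquad\text{for }|p|\le2h.
\end{equation}

(i) Let $V(x)=(\E_\Lambda\|T_x\Lambda F\|^2)^{1/2}$. Then $\E[\hat Q\mid x]\le V(x)$, and $\log V$ is $m$-Lipschitz. Lemma~\ref{lem:deconv} and Jensen's inequality give $\E\log V\le\log(e^{2t}s)$. By \eqref{eq:mgf} with $p=h$, we have $V(x)\le e^{5t}s\le\tau/4$ except with probability $e^{t/8-3ht}$. For such $x$, each copy of $\hat Q$ exceeds $\tau$ with probability at most $1/4$, so the test rejects with probability at most $e^{-3ht}$. The two probabilities sum to at most $e^{-2ht}$.

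(ii) Let $\bar F=\E\Lambda F$, $Q(x)=\|T_x\bar F\|$ and $Q_1(x)=\E_g|(T_x\bar F)(g)|$. By Lemma~\ref{lem:deconv}, $\E T_x\bar F=T_zF$, and so $s\le\E Q$. Apply \eqref{eq:mgf} to $\log Q$ with $p=1$ and with $p=-2$. This gives $\E Q^{-2}\le e^{3t/8}s^{-2}$. By \eqref{eq:facts}, $\E Q_1^{-2}\le e^{4t}s^{-2}$.

By Lemma~\ref{lem:deconv}, each of the two empirical averages in $\hat Q$ causes a mean error of at most $e^{2t}s/\sqrt{n_1}$. Thus $\E|\hat Q-Q_1|\le2e^{2t}s/\sqrt{n_1}$. With $\theta=e^{-2t}\sqrt\beta/4$, Markov's inequality yields
\[
\Pr[\hat Q\le\tau]\le\Pr[Q_1\le\tau+\theta s]+\Pr[|\hat Q-Q_1|>\theta s]
\le2e^{4t}\Big(\frac{\tau^2}{s^2}+\theta^2\Big)+\frac{2e^{2t}}{\theta\sqrt{n_1}}
\le\frac{2e^{4t}\tau^2}{s^2}+\frac\beta2 .
\]
At least half of the copies are at most $\tau$ with at most twice this probability.
\end{proof}

\subsection{The garbage test: proof of Thm.~\ref{thm:gate}}\label{a:gate}
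Rescale so that $c=0$ and $R=1$. Choose, in this order,
\begin{gather*}
M=\lceil e^{31t}\rceil,\qquad D=Md,\qquad \tau=e^{8t}\sqrt D,\qquad \kappa=e^{3t}\tau,\qquad \epsilon=\kappa/M,\\
K=3De^{4t}\kappa^2/\epsilon,\qquad \beta=\epsilon/(3DK),\qquad L=\lceil\log_2(6DK/\epsilon)\rceil,\qquad\ell=2L.
\end{gather*}
Since $d\le e^t$, we have $\epsilon\le e^{-4t}$, $\kappa\le e^{28t}$ and $t\le L=O(t)$. None of these numbers depends on $\sigma$ or $h$. So \eqref{eq:standing} holds once $C_0$ is large enough.

\subsubsection*{Near points are kept}
By induction, $Y_j(u_1,\dots,u_j)=\Pi_j(u_1\otimes\dots\otimes u_j)$, where $\Pi_j$ has at most $D$ rows and these are orthonormal. We never form $\Pi_j$, since the recursion evaluates $Y_j$ in time $e^{O(t)}$. Put $y_j(z)=Y_j(z,\dots,z)$. The second moment matrix of $Y_j(z+g_1,\dots,z+g_j)$ is
\[
\Sigma_j(z)=\Pi_j(I+zz^T)^{\otimes j}\Pi_j^T .
\]
Hence $s_j(z):=\|T_zF_j\|$ is the Frobenius norm of $\Sigma_j(z)$. Also $|y_j(z)|^2=\E(T_zF_j)(g)\le s_j(z)$.

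If $|z|\le1$, then $s_j(z)\le2^t\sqrt D\le e^{-7t}\tau$. By Lemma~\ref{lem:test}(i), $G$ rejects with probability at most $te^{-2ht}\le e^{-ht}$. This proves (a).

\subsubsection*{The weighted second moment}
Define
\[
w_j(z)=\min\{\bar\varphi_j(z),\ \kappa^2/s_j(z)^2\},\qquad A_j=\E_\nu\big[w_j(z)\,y_j(z)y_j(z)^T\big].
\]
By Lemma~\ref{lem:test}(ii), $0\le\bar\varphi_j-w_j\le\beta$. Moreover $w_js_j^2\le\kappa^2$ and $w_js_j\le\kappa$. So $A_j$ is positive semidefinite with trace at most $\kappa$.

We now specify step 3 of the algorithm. For the entry $(p,q)$, let
\[
H=Y_j(u_1,\dots,u_j)_p\;Y_j(u_{t+1},\dots,u_{t+j})_q\in\mc A .
\]
Then $\|T_zH\|^2=\Sigma_j(z)_{pp}\Sigma_j(z)_{qq}\le s_j(z)^2$. Let $\psi(x)$ be $(\Lambda T_xH)(g)$ clipped to $[-K,K]$. At $x=z+\zeta$, Lemma~\ref{lem:deconv} shows that the unclipped variable has mean $y_j(z)_py_j(z)_q$ and second moment at most $e^{4t}s_j(z)^2$. Clipping changes its mean by at most $e^{4t}s_j(z)^2/K$. Hence, for every $z$,
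\[
\big|\bar\varphi_j(z)\bar\psi(z)-w_j(z)y_j(z)_py_j(z)_q\big|\le\beta K+e^{4t}\kappa^2/K=\frac{2\epsilon}{3D}.
\]
We estimate $\E_\nu[\bar\varphi_j\bar\psi]$ by applying Lemma~\ref{lem:split} to $\varphi_j$ and $\psi/K$, with fresh samples. The error is at most $2^{1-L}K\le\epsilon/(3D)$. All these estimates succeed except with probability $2tD^2\exp(-2^L)\le e^{-t}$, and we assume that they do.

After symmetrisation, the estimated matrix is within $\epsilon$ of $A_j$ in operator norm. The $(M+1)$st eigenvalue of $A_j$, if there is one, is at most $\kappa/M=\epsilon$. So that of the estimate is at most $2\epsilon$, and
\begin{equation}\label{eq:resid}
u^TA_ju\le3\epsilon|u|^2\qquad\text{whenever }U_ju=0.
\end{equation}

\subsubsection*{Far halfspaces are emptied}
Let $v$ be any unit vector. Put $f_j(z)=\Phi_j(z,\dots,z)$ and $v_j=(I-U_j^TU_j)y_j(v)$. Then $U_jv_j=0$, and both $|v_j|$ and $|f_j(v)|$ are at most $1$. Since $y_j(z)=f_{j-1}(z)\otimes z$,
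\[
\ip zv\ip{f_{j-1}(z)}{f_{j-1}(v)}=\ip{y_j(z)}{y_j(v)}=\ip{f_j(z)}{f_j(v)}+\ip{y_j(z)}{v_j}.
\]
When $\ip zv\ne0$, we divide by $\ip zv^j$ and sum over $j$. The sum telescopes to
\begin{equation}\label{eq:tele}
1=\sum_{j=1}^t\frac{\ip{y_j(z)}{v_j}}{\ip zv^j}+\frac{\ip{f_t(z)}{f_t(v)}}{\ip zv^t}.
\end{equation}
Let $a_0=e^{16}$, $w=\min_jw_j$ and $E=\{z:\ip zv>a_0\}$. Take the $L^2$ norm of \eqref{eq:tele} with respect to $w\,d\nu$ on $E$. By \eqref{eq:resid} and the trace bound for $A_t$,
\[
\Big(\int_Ew\,d\nu\Big)^{1/2}\le\sum_{j\ge1}a_0^{-j}\sqrt{3\epsilon}+a_0^{-t}\sqrt\kappa\le2e^{-2t}.
\]
The test $G$ accepts $z+\xi$ with probability at most $\min_j\bar\varphi_j(z)\le w(z)+\beta$. So it accepts a point with $z\in E$ with probability at most $5e^{-4t}$. By Lemma~\ref{lem:conc}, $\Pr[\ip\xi v>1]\le e^{1-1/\sigma}\le e^{-15t}$. This proves (b) with $a=a_0+1$.\qed

\subsection{Finding the centers: proof of Thm.~\ref{thm:list}}\label{a:list}
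Let $t=\lceil20\log(d/\eta)\rceil$ and $n_2=\lceil2t/\alpha\rceil$. Fix $\mu$ such that the ball $B$ of radius $r$ around it has $\nu(B)\ge\alpha$. Every step uses fresh samples.

The first list consists of $n_2$ samples. Since $\E|\xi|^2\le d\sigma^2$, one of them is within $R=r+\sigma\sqrt{2d}$ of $\mu$, except with probability $e^{-t}$. We show how to halve $R$ as long as $R\ge C_1(r+\sigma t)$, for a large constant $C_1$. At most $t$ rounds are needed.

\subsubsection*{Producing candidates}
Put $R'=R/(200(a+2))$ and $q=\lceil32\cdot10^4a^2\rceil$. The difference of two samples has latent point $z-z'$ and error $\xi-\xi'$. By tensorisation, this error is $\sqrt2\sigma$-Poincar\'e. Build a test $G_2$ for $(0,R')$ from such differences. For large $C_1$ this is allowed, and $R'\ge2r$.

For each $c$ in the list, build a test $G_1$ for $(c,2R)$. Given a sample $x'=z'+\xi'$, called an anchor, say that an independent sample $x=z+\xi$ \emph{passes} if
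\[
G_1(x)=1,\qquad G_2(x-x')=1,\qquad|x-c|\le e^{t/4}R.
\]
Let $p(x')$ be the probability of passing, and let $b(x')$ be the mean of $x$ given that it passes. Draw $\lceil2t(2/\alpha)^q\rceil$ tuples of $q$ anchors. For each anchor, estimate $b(x')$ by the mean of the passing points among $e^{O(t)}$ samples, or by $c$ if none passes. The average of the $q$ estimates in a tuple is a candidate. There are $e^{O(t)}$ candidates in total.

\subsubsection*{One candidate is close}
Fix a list element $c$ with $|c-\mu|\le R$, and assume that Thm.~\ref{thm:gate}(b) holds for $G_1$ and $G_2$. Call an anchor \emph{good} if $z'\in B$ and $p(x')\ge\alpha/2$. Given $z,z'\in B$, the sample passes with probability at least $3/4$, by Thm.~\ref{thm:gate}(a) and $\E|\xi|^2\le dR^2$. By Markov's inequality, an anchor is therefore good with probability at least $\alpha/2$.

For a good anchor and every unit vector $v$, property (b) of $G_1$ gives
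\[
\ip{b(x')-c}{v}\le2aR+e^{t/4}R\cdot2e^{-t}/\alpha\le3aR.
\]
Hence $|b(x')-\mu|\le4aR$.

Let $\bar b$ be the mean of $b(x')$ over good anchors. It is the mean of $x$ when we first draw a good anchor and then a passing sample. This joint law has density at most $4/\alpha^2$ with respect to the unconditioned one. For a unit vector $v$, we have $\ip{x-\mu}v\le(a+2)R'$ unless $\ip{z-z'}v>aR'$ or $\ip\xi v>R'$. By property (b) of $G_2$ and Lemma~\ref{lem:conc}, the unconditioned probability of passing with one of these exceptions is at most $2e^{-t}$. Thus
\[
|\bar b-\mu|\le(a+2)R'+\frac4{\alpha^2}\cdot2e^{-t}\cdot2e^{t/4}R\le R/100.
\]

By Chebyshev's inequality, the average of $b$ over $q$ independent good anchors is within $R/100$ of $\bar b$ with probability at least $1/2$. So, except with probability $e^{-t}$, some tuple consists of good anchors and has this property. For the first such tuple, Hoeffding's inequality makes all $q$ estimates accurate to $R/100$, except with probability $e^{-t}$. Here we use that $p(x')\ge\alpha/2$ and that passing points lie within $e^{t/4}R$ of $c$. We obtain a candidate $c^*$ with $|c^*-\mu|\le3R/100$.

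\subsubsection*{Shortening the list}
Draw $n_2$ samples, and let the new list consist of their nearest candidates. If $x=z+\xi$ is at least as close to $c'\ne c^*$ as to $c^*$, then expanding the squares gives
\begin{equation}\label{eq:vote}
|c'-c^*|\le2|z-c^*|+2\Big\langle\xi,\frac{c'-c^*}{|c'-c^*|}\Big\rangle .
\end{equation}
By Lemma~\ref{lem:conc}, with probability at least $1/2$ the last term is $O(\sigma t)$ for all candidates $c'$. Except with probability $e^{-t}$, this happens for a sample with $z\in B$. Its nearest candidate is within $9R/100+2r+O(\sigma t)\le R/2$ of $\mu$, as required.

\subsubsection*{Putting it all together}
For a fixed $\mu$, the procedure fails with probability at most $6te^{-t}$. Take a maximal family of disjoint balls of radius $r$ and mass at least $\alpha$. It has at most $1/\alpha$ members, and every other such ball meets one of them. A union bound over the family gives failure probability at most $6te^{-t}/\alpha\le\eta/10$. The time and the number of samples are $e^{O(t)}=(d/\eta)^{O(1)}$.\qed

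\subsection{Exact recovery: proof of Thm.~\ref{thm:main}}
Let $\nu$ be uniform on the latent points, and let $t$ be as in \S\ref{a:list}. We first assume access to i.i.d.\ samples of $\nu*\mc P$.

\subsubsection*{Removing false centers}
Run the algorithm of Thm.~\ref{thm:list}. Choose $R=O(r+\sigma t)$, with $R\ge\max(r,C_0\sigma t)$, so that every $\mu_i$ is within $R-r$ of the list. For each list element $c$, build a test $G_c$ for $(c,R)$ and estimate its acceptance probability to within $\alpha/10$. Keep $c$ if the estimate is at least $0.7\alpha$. By Thm.~\ref{thm:gate}(a), an element within $R-r$ of each $\mu_i$ is kept.

Suppose that a kept element $c$ is farther than $(a+1)R$ from every $\mu_i$. Then each cluster lies in a halfspace $\{z:\ip{z-c}v>aR\}$. By Thm.~\ref{thm:gate}(b), the clusters contribute at most $ke^{-t}\le\alpha/10$ to the acceptance probability. So the noise contributes at least $\alpha/2$.

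Form a set $S\subseteq\mc N$ by including each $j$ independently with probability $\Pr[G_c(z_j+\xi)=1]$. By Lemma~\ref{lem:vc}, with positive probability $|S|\ge\alpha N/4$ and every such halfspace contains at most $(e^{-t}+\eta/4)N$ points of $S$. Then $S$ is $(aR,\eta)$-concentrated. This contradicts the hypothesis when $C$ is large.

Hence every kept element is within $(a+1)R$ of a center. For large $C$ we have $\delta>4(a+1)R$. Joining kept elements at distance at most $2(a+1)R$ then gives exactly $k$ groups. Choose one element $c_i$ from each group. Finally, put $h=\max(1,2\log N/t)$ and
\[
R''=(a+2)R+C_0h\sigma t=O(r+\sigma\log N),
\]
and build a test $G_i$ for $(c_i,R'')$ with this $h$. We call this whole procedure a \emph{run}. It uses at most $n_0=e^{O(t)}$ samples. A union bound over the list, the $O(t/\alpha)$ tests and the estimates shows that it fails with probability at most $\eta/5$.

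\subsubsection*{Labelling the points}
Draw $2n_0$ indices uniformly with replacement, and use the corresponding data points for two runs. An index repeats with probability at most $2n_0^2/N\le\eta/10$. If repeated indices received fresh errors, the samples would be exactly i.i.d.\ from $\nu*\mc P$. So the analysis above applies at an extra cost of $\eta/10$. Match the centers of the two runs by proximity.

A point drawn for the first run is assigned to its nearest center from the second run. Every other point $x$ finds its nearest center $c_i$ from the first run. It goes to $C_i$ if $G_i(x)=1$, and to $C_{k+1}$ otherwise. Given the indices, the error of each point is independent of the run that labels it.

Consider a point of $B_i$. By \eqref{eq:vote} with $c^*=c_i$, it can choose a wrong center only if its error is at least $\delta/2-O(R)$ in one of $k-1$ fixed directions. By Lemma~\ref{lem:conc}, this has probability at most $N^{-2}$ for large $C$. By Thm.~\ref{thm:gate}(a), $G_i$ rejects it with probability at most $N^{-2}$. So $B_i\subseteq C_i$ for all $i$, except with probability $2/N\le\eta/10$.

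Finally, condition on the indices and the first run, and apply Lemma~\ref{lem:vc} to the events that $G_i$ accepts the points not drawn for that run. Except with probability $\eta/10$, for every $i$ and every unit vector $v$, at most $(e^{-t}+\eta/4)N+n_0\le\eta N$ points of $C_i$ have $\ip{z_j-c_i}v>aR''$. Thus each $C_i$ is $(aR'',\eta)$-concentrated. The failure probabilities sum to less than $\eta$.\qed

\section{Technical lemmas}
Both lemmas are standard.

\begin{lemma}\label{lem:conc}
Let $\zeta$ be a sum of $\ell\ge1$ independent draws from a $\sigma$-Poincar\'e distribution. If $f$ is $b$-Lipschitz and $|p|b\sigma\le1$, then $\E e^{p(f(\zeta)-\E f(\zeta))}\le e^{\ell p^2b^2\sigma^2}$. In particular, a single draw satisfies $\Pr[\ip\xi v\ge y]\le e^{1-y/\sigma}$ for every unit vector $v$.
\end{lemma}

\begin{proof}
First let $\ell=1$, let $f$ be bounded and centered, and put $Z(p)=\E e^{pf}$. The Poincar\'e inequality for $e^{pf/2}$ gives $Z(p)\le Z(p/2)^2/(1-p^2b^2\sigma^2/4)$. Iterating,
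\[
\log Z(p)\le-\sum_{i\ge0}2^i\log\big(1-p^2b^2\sigma^2/4^{i+1}\big)\le p^2b^2\sigma^2.
\]
Truncation removes the boundedness assumption. For general $\ell$, reveal the draws one at a time. Each conditional mean of $f(\zeta)$ is $b$-Lipschitz in the latest draw.
\end{proof}

\begin{lemma}\label{lem:vc}
Let $z_1,\dots,z_N\in\R^d$ be fixed, and let $Y_1,\dots,Y_N\in\{0,1\}$ be independent. With probability at least $1-2(N+1)^{d+1}e^{-\eta^2N/8}$, every halfspace $H$ satisfies $|\sum_{j:z_j\in H}(Y_j-\E Y_j)|\le\eta N/4$.
\end{lemma}

\begin{proof}
By the Sauer--Shelah lemma, halfspaces cut out at most $(N+1)^{d+1}$ subsets of the points. Apply Hoeffding's inequality to each subset.
\end{proof}

\end{document}
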